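# Stochastic Mechanics in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Stochastic Mechanics (DSM) simulates the time-dependent Schrödinger equation by fitting Nelson's osmotic and current velocities. It was proposed as a way around the curse of dimensionality, with small Lipschitz constants of these velocities as the sign of tractability. We prove that this criterion is correct at fixed accuracy. If the force and the velocities are Lipschitz, a classical algorithm computes the Bohmian trajectories to error $\varepsilon$ per coordinate in time $d^{\mathrm{poly}(1/\varepsilon)}$. It needs no locality, weak coupling or symmetry, and works on any fixed time interval. When the true velocities are not Lipschitz, its error is controlled by the smallest DSM-type loss of any Lipschitz gradient fields, however complicated. We also prove that $\exp(\varepsilon^{-c})$ queries are necessary, even for solutions that remain strongly log-concave. The problem therefore has a polynomial-time approximation scheme, but no fully polynomial one in the oracle model.

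## 1 Introduction

A trajectory of a classical system with $d$ degrees of freedom and Lipschitz forces can be computed at a cost polynomial in $d$. A quantum state is a function of $d$ variables, and storing it on a grid takes exponential space. Nelson's stochastic mechanics [2] describes the quantum system by trajectories again, driven by two velocity fields $u$ and $v$.

Orlova, Ustimenko, Jiang, Lu and Willett [1] turned this description into a learning method. They fit $u,v$ by minimizing the residual of Nelson's equations along the model's own trajectories. They suggest that a system is effectively low-dimensional when $u,v$ have small Lipschitz constants.

Their complexity analysis covers one evaluation of the loss. It does not bound the size of the model or the work needed to find it. So the central question remained open: *do Lipschitz velocities make quantum dynamics classically tractable?* We show that they remove the exponential dependence on the dimension, and that an exponential dependence on the accuracy is unavoidable.

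### 1.1 Problem Formulation

Let $\hbar=m=1$ and $d\ge2$, and consider
$$i\partial_t\psi=-\tfrac12\Delta\psi+V(x,t)\psi,\qquad x\in\mathbb R^d,\quad 0\le t\le T.\tag{1}$$
Write $\rho_t=|\psi_t|^2$ and let $Z\sim\gamma=\mathcal N(0,I_d)$. The initial state is given by the gradient $v_0$ of its phase and by a normalizing flow, that is, a $C^2$ diffeomorphism $F$ with $F(Z)\sim\rho_0$. Put $u_0=\frac12\nabla\log\rho_0$ and $w_0=u_0+iv_0$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_{op}$ for the operator norm. For some $L\ge1$ we assume
$$|\nabla^2V|_{op}\le L,\qquad |\nabla V|,\ |\partial_t\nabla V|,\ |v_0|\le L(\sqrt d+|x|),\tag{2}$$
$$|\nabla F|_{op},\ |(\nabla F)^{-1}|_{op}\le L,\qquad |F(0)|^2,\ \mathbb E|\nabla^2F(Z)|^2\le L^2d.\tag{3}$$
For a Gaussian initial density, $F$ is affine. Constants $C$ depend only on $L$ and an upper bound for $T$. The cost of an algorithm counts real arithmetic operations, Gaussian samples, and evaluations of $\nabla V,v_0,F,\nabla F$.

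An *$\varepsilon$-sample at time $t$* is a random vector whose law $\mu$ satisfies $W_2(\mu,\rho_t)\le\varepsilon\sqrt d$. Thus $\varepsilon$ is the root-mean-square error per coordinate.

## 2 Related Work

**Trajectory methods.** Garashchuk and Rassolov [3] approximate the quantum potential in a polynomial basis while conserving energy. Wu, Liu, Ye and Zhou [4] evolve a parametrized push-forward map by a Hamiltonian ODE and prove error bounds for the continuous-time scheme. These are the closest predecessors of our algorithm. Wang [5] learns the score along Bohmian trajectories and proves exactness at zero loss for nodeless states. To our knowledge, none of these works, nor [1], bounds the total cost by a polynomial in $d$.

**Provable simulation.** Existing classical guarantees for interacting dynamics use structure in the Hamiltonian, such as convergent cluster or cumulant expansions [6, 7] or permutation symmetry [8]. Simulating general Schrödinger operators is BQP-hard [9]. Our potential is a black box, and our hypothesis concerns the regularity of Nelson's velocities.

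**Ideas that we use.** The stability argument is a version of the relative energy method, developed for quantum hydrodynamics in [10] and used to prove convergence of numerical schemes in [11]. It incorporates Hyvärinen's score-matching functional [12] and the Malliavin representation of a score as a Gaussian divergence. Dimension-free Hermite approximation of Lipschitz functions is classical; see [13]. Lens domains for the complex noise operator appear in [14, 15].

The lower bound is a continuous relative of Fourier fishing [16]. It hides a hard signal in a small perturbation of a trivial state, as in [17]. Schmidt rank has been used to bound bosonic ranks in [18].

## 3 Contributions

- We give an algorithm that produces $\varepsilon$-samples in time $d^{C\varepsilon^{-54}}$ whenever the velocities are Lipschitz. The bound includes approximation, time stepping and sampling.
- The same algorithm competes with every Lipschitz pair of gradient fields. Its squared error is $O(\varepsilon^2)$ plus a constant times their loss. The pair only has to exist, and the true solution may develop nodes.
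- We prove an unconditional lower bound of $\exp(\varepsilon^{-c})$ queries on instances that the algorithm solves.

| Approach | Guarantee | Total cost |
|---|---|---|
| DSM [1] | Error stated in terms of the attained loss | Not bounded |
| Bohmian score matching [5] | Exact at zero loss | Not bounded |
| Algorithm 1 | $\varepsilon$-sample for Lipschitz velocities | $d^{C\varepsilon^{-54}}$ |
| Any classical algorithm | $\varepsilon$-sample on the family of Theorem 4.3 | $\ge\exp(\varepsilon^{-c})$ |

## 4 Polynomial Stochastic Mechanics

For $w=u+iv$, the residual of Nelson's equations is
$$r=\partial_tw-\tfrac i2\nabla\operatorname{div}w-\tfrac i2\nabla(w\cdot w)+i\nabla V.\tag{4}$$
It vanishes for $w=\nabla\psi/\psi$ when $\psi$ is a nodeless solution of (1).

Call $w$ *admissible* if $u,v$ are gradients in $x$ and
$$|\nabla u|_{op},\ |\nabla v|_{op}\le L,\qquad |w(0,t)|\le L\sqrt d.$$
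We also require $w\in C^{2,1}$ with derivatives of polynomial growth. This last condition is qualitative and enters no constant.

For $\nu\in[0,1]$, an admissible field generates the process
$$dY^\nu_t=(v+\nu u)(Y^\nu_t,t)\,dt+\sqrt\nu\,dW_t,\qquad Y_0^\nu=F(Z).$$
We abbreviate $Y_t=Y_t^0$, which is a function of $Z$. Let
$$R(x,t)=\sup_y\big(|r(y,t)|-L|x-y|\big)$$
be the Lipschitz envelope of the residual, and define
$$\mathcal L_\nu(w)=\frac1d\,\mathbb E|w(Y_0,0)-w_0(Y_0)|^2+\frac1d\int_0^T\mathbb E\,R(Y^\nu_t,t)^2\,dt.\tag{5}$$
If $|r|$ is $L$-Lipschitz, then $R=|r|$, and $\mathcal L_1$ is the DSM loss with unit weights, divided by $d$.

### 4.1 Learning Trajectories

We represent the position as $X(Z)$, where $X$ is a polynomial map of degree at most $k$. The quantum force derives from the Fisher information of the law of $X(Z)$. Since $X$ need not be invertible, we cannot evaluate that quantity directly.

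Instead we carry a polynomial matrix $A$ that approximately inverts $J=\nabla X$. Define the Gaussian divergence by
$$(\delta A)_j=\sum_l(z_lA_{lj}-\partial_lA_{lj}).$$
If $X$ is a diffeomorphism and $JA=I$, then $-\frac12\delta A$ is the osmotic velocity at $X$.

For vector-, matrix- or tensor-valued functions of $Z$, set $\langle f,g\rangle=\frac1d\mathbb E[f\cdot g]$ and $\|f\|^2=\langle f,f\rangle$. For matrix-valued functions, set $\|B\|_p^p=\frac1d\mathbb E\operatorname{Tr}(B^\top B)^{p/2}$.

To control the product $JA$, we need a way to reduce the degree that does not increase $\|\cdot\|_6$. Fix $h\in(0,1)$ and $k=\lceil h^{-54}\rceil$, and let
$$\lambda(\omega)=\tanh\big(\tfrac13\operatorname{artanh}\omega\big),\qquad s(j)=\sum_{l=0}^k\Big(1-\frac l{k+1}\Big)[\omega^l]\,\lambda(\omega)^j,\tag{6}$$
where $[\omega^l]$ extracts a Taylor coefficient. The filter $Q$ multiplies the Hermite component of degree $j$ by $s(j)$, which is zero for $j>k$. Put $M=Q^2$.

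The state $y=(X,p,a)$ consists of two vector polynomials and one matrix polynomial, all of degree at most $k$. Define
$$P=Qp,\qquad A=Qa,\qquad U=-\tfrac12\delta A,\qquad D=JA-I,$$
$$G=1+\|J\|_6^6+\|A\|_6^6+h^2\big(\|\nabla J\|^2+\|\nabla A\|^2\big),$$
$$E(X,a)=\tfrac18\|\delta a\|^2+\tfrac12h^{-6}\|D\|^2+h^2G.\tag{7}$$
The terms of $E$ are a substitute for the Fisher information, a penalty for inexact inversion, and a regularizer. The position follows Newton's law while $a$ relaxes:
$$\dot X=Qp,\qquad \dot p=-Q\big(\partial_XE+\nabla V(X,t)\big),\qquad \dot a=-h^{-2}\partial_aE.\tag{8}$$
The gradients of $E$ are taken in the polynomial spaces, with respect to $\langle\cdot,\cdot\rangle$.

> **Algorithm 1.** The constants $C_*=C_*(L,T)$ and $\mathsf B=d^{Ck}$ are fixed in Appendix C.5.
>
> 1. Initialize $X=MF$, $p=Q(v_0\circ F)$ and $a=Q\big((\nabla F)^{-1}\big)$.
> 2. Integrate (8) with $\lceil T\mathsf B^4\rceil$ equal explicit Euler steps.
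> 3. In both steps, estimate the Hermite coefficients of each function involving an input from $\lceil\mathsf B^{11}\rceil$ fresh Gaussian samples.
> 4. If an iterate has $\mathsf n(y):=\|X\|+\|p\|+\|\delta a\|+h\|A\|>C_*$, return zero maps. Otherwise return the linear interpolants $X_t,U_t,P_t$.

As in DSM, the force is evaluated only at points generated by the current model.

### 4.2 Algorithmic Complexity

The state has at most $3d^2(d+1)^k$ Hermite coefficients. The energy is a polynomial of degree six in them, and its coefficients are explicit combinations of Gaussian moments. Hence the algorithm costs $d^{Ck}$. Each new trajectory is obtained by evaluating $X_t$ at a fresh Gaussian vector.

### 4.3 Theoretical Guarantees

**Theorem 4.1 (Strong Convergence in Polynomial Time).** *Assume (2) and (3), and let $\varepsilon\in(0,1)$. With $h=\varepsilon/C$, Algorithm 1 has cost at most $d^{C\varepsilon^{-54}}$. For every admissible $w$,*
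$$\mathbb E_{\rm alg}\sup_{t\le T}\Big(\|X_t-Y_t\|^2+\|U_t+iP_t-w(Y_t,t)\|^2\Big)\le\varepsilon^2+C\mathcal L_0(w).$$

The algorithm has no access to $w$.

**Corollary 4.2 (Sampling).** *Let $\psi$ solve (1) with the initial data of Section 1.1.*

*(a) If $\psi$ is nodeless and $\nabla\psi/\psi$ is admissible, then $X_t(Z)$ is an $\varepsilon$-sample for every $t\le T$. The Bohmian trajectory and both velocities along it are recovered to the same accuracy.*

*(b) If $\psi$ is $C^1$ in time with values in Schwartz space, possibly with nodes, then for all $t\le T$ and $\nu\in[0,1]$,*
$$\frac1dW_2^2\big(\operatorname{Law}X_t(Z),\rho_t\big)\le2\varepsilon^2+C\inf_{w\ \mathrm{admissible}}\mathcal L_\nu(w).$$

**Theorem 4.3 (Lower Bound).** *There is an absolute $c>0$ with the following property. For all sufficiently small $\varepsilon$ and all $d\ge1/\varepsilon$, there are a horizon $T\le1$ and a family of solutions of (1) with $V=0$ such that:*

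1. *The velocities are admissible with $L=1$, and $\nabla^2\log\rho_t\preceq-\frac12I$ for $t\le T$.*
2. *$|u_0(x)+x/2|\le\varepsilon^{3/2}\sqrt d$ for all $x$.*
3. *A randomized algorithm that returns an $\varepsilon$-sample at time $T$ for every member needs at least $\exp(\varepsilon^{-c})$ queries in the worst case.*

*A query returns either a sample from $\rho_0$, or the exact value and gradient of the unnormalized $\psi_0$ at a chosen point.*

The upper bound applies to this family. Run Algorithm 1 with $F=\mathrm{id}$ and accuracy $\varepsilon/2$. By item 2, the true velocity has loss at most $\varepsilon^3$ for this input. The Gaussian transport and log-Sobolev inequalities give $W_2(\gamma,\rho_0)\le2\varepsilon^{3/2}\sqrt d$, and the flow of $v$ enlarges this distance by at most a factor $e$. So the output is an $\varepsilon$-sample for small $\varepsilon$. When $1/d\le\varepsilon\le1/\log d$, both bounds have the form $\exp(\varepsilon^{-\Theta(1)})$.

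The proofs are in Appendices B–D.

## 5 Examples

**Interacting systems.** Take any smooth compactly supported function $\chi(x,x',t)$, of any amplitude, and symmetric weights with $\max_i\sum_j|c_{ij}|\le1$. The phase
$$S(x,t)=\sum_{i<j}c_{ij}\,\chi(x_i,x_j,t)$$
belongs to a solution with $\rho_0=\gamma$, for a suitable many-body potential in a harmonic trap. Appendix E shows that this solution satisfies the hypotheses of Corollary 4.2(a) for every $T$, with $L$ independent of $d$. The weights may describe a lattice, an expander or a mean-field interaction. The hypotheses also survive an unknown rotation of $\mathbb R^d$, which hides the interaction graph.

**Few-particle densities.** Suppose that $\rho_t$ describes identical particles in $\mathbb R^3$. Choose $j$ distinct particles at random from an $\varepsilon$-sample. Their law is within $W_2$ distance $\varepsilon\sqrt{3j}$ of the $j$-particle marginal, whatever the total number of particles.

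## 6 Discussion and Limitations

The algorithm establishes tractability and is not practical as it stands. We have not optimized the exponent 54 or run experiments. The error is measured per coordinate, not in total variation, and the output follows Bohmian paths rather than Nelson's diffusion.

A global Lipschitz bound on the true velocities is restrictive. Corollary 4.2(b) relaxes it, but the best loss for a given potential may be positive. The comparison fields must be gradients, which the networks of [1] do not enforce.

The hard instances place the difficulty in the initial state and have a short horizon. We do not know whether cost $f(\varepsilon)\,\mathrm{poly}(d)$ is achievable.

## 7 Conclusion

Lipschitz regularity of Nelson's velocities is enough to simulate quantum dynamics in time polynomial in the dimension, at any fixed accuracy per coordinate. It is not enough for a cost polynomial in the inverse accuracy.

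## Appendix A. Notation

- Jacobians are indexed by $J_{il}=\partial_lX_i$. Gaussian integration by parts reads $\mathbb E[\delta A\cdot f]=\mathbb E\operatorname{Tr}(\nabla f\,A)$.
- If $f=\sum_jf_j$ is the decomposition by Hermite degree, then $\|\nabla f\|^2=\sum_jj\|f_j\|^2$. We write $\|f\|_{H^1}=\|f\|+\|\nabla f\|$.
- The norms $\|\cdot\|_p$ are noncommutative $L^p$ norms for a normalized trace. They increase with $p$, satisfy Hölder's inequality and form a complex interpolation scale [19]. In particular,
$$\|BB'\|\le\|B\|_3\|B'\|_6,\qquad\|B\|_3\le\|B\|^{1/2}\|B\|_6^{1/2}.\tag{9}$$
- By hypercontractivity, the $L^6(\gamma)$ norm of a scalar polynomial of degree $k$ is at most $5^{k/2}$ times its $L^2(\gamma)$ norm.
- $Q_\pm$ multiplies $f_j$ by $s(j\pm1)$, where $s(-1)=1$, and $M_\pm=Q_\pm^2$. Since $\nabla$ lowers the Hermite degree by one and $\delta$ raises it by one, $\nabla Q=Q_+\nabla$ and $\delta Q=Q_-\delta$.

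## Appendix B. The Filter

**Lemma B.1.** *The operators $Q,Q_\pm$ are symmetric and increase neither $\|f\|$ nor $\|\nabla f\|$. The operators $Q,Q_+$ are contractions for $\|\cdot\|_6$. For $\widetilde M\in\{M,M_+,M_-\}$,*
$$\|(I-\widetilde M)f\|\le Ch^9\|f\|_{H^1}.$$

*Proof.* Let $O_\tau f=\sum_j\tau^jf_j$. For complex $|\tau|\le1$, this is a contraction for $\|\cdot\|_2$. For real $\tau\in[-1,1]$, Mehler's formula $O_\tau f(z)=\mathbb Ef(\tau z+\sqrt{1-\tau^2}Z)$ makes it a contraction for $\|\cdot\|_\infty$.

We have $|\tanh\zeta|\le1$ when $|\operatorname{Im}\zeta|\le\pi/4$. Apply Stein interpolation to $O_{\tanh\zeta}$ between the lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=\pm\pi/4$. It gives a contraction for $\|\cdot\|_6$ on $\operatorname{Im}\zeta=\pm\pi/12$. Thus $O_{\lambda(\omega)}$ is such a contraction whenever $|\omega|=1$ and $\omega\ne\pm1$.

Let $K_k$ be the Fejér kernel, normalized to be a probability density on $[-\pi,\pi]$. The function $\lambda$ is holomorphic in the unit disc, continuous on its closure and bounded by one. Therefore
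$$s(j)=\int K_k(\theta)\lambda(e^{i\theta})^jd\theta,\qquad Q=\int K_k\,O_\lambda\,d\theta,\qquad Q_+=\int K_k\,\lambda\,O_\lambda\,d\theta.$$
The numbers $s(j)$ are real by (6), so these formulas prove the first two claims.

Next,
$$1-\lambda(\omega)=\frac{2(1-\omega)^{1/3}}{(1+\omega)^{1/3}+(1-\omega)^{1/3}},$$
and the denominator has real part at least $\cos(\pi/6)$. Since $K_k(\theta)\le C\min(k,1/(k\theta^2))$,
$$|1-s(j)|\le Cj\int K_k(\theta)|\theta|^{1/3}d\theta\le Cjk^{-1/3}\le Cjh^{18}.$$
Hence $(1-s(j)^2)^2\le1-s(j)^2\le Cjh^{18}$. Summing over Hermite components proves the last claim. ∎

## Appendix C. On Strong Convergence

Fix an admissible $w$ with $\mathcal L:=\mathcal L_0(w)\le1$. Larger losses are treated at the end of C.5. Put
$$\ell(t)=\tfrac1d\mathbb E\,R(Y_t,t)^2,\qquad\Theta(x,t)=\sqrt d+|x|+R(x,t).$$
For almost every $t$, the function $R(\cdot,t)$ is finite and $L$-Lipschitz. Grönwall's inequality gives $\|Y_t\|\le C$.

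### C.1 Mollified Velocities

Write $f^{(\eta)}(x)=\mathbb Ef(x+\eta Z)$. Let $\bar w=\bar u+i\bar v=w^{(h)}$, and let $\bar r$ be its residual. The fields $\bar u,\bar v$ are $L$-Lipschitz gradients, and $|\bar w-w|\le Ch\sqrt d$. For a 3-tensor $\mathcal T$, write $\mathcal T[B]_i=\sum_{j,l}\mathcal T_{ijl}B_{jl}$.

**Lemma C.1.** *Let $\mathcal T$ be $\nabla^2\bar u$ or $\nabla^2\bar v$ at any point. For all matrices $B,B'$ and vectors $\xi$,*
$$|\mathcal T[B]|\le\tfrac Lh|B|,\qquad|\mathcal T\xi|\le\tfrac Lh|\xi|,\tag{10}$$
$$\sum_{j,l}\big|\mathcal T[Be_j\otimes B'e_l]\big|^2\le\tfrac{L^2}{h^2}\Big(\operatorname{Tr}(B^\top B)^2\,\operatorname{Tr}(B'^\top B')^2\Big)^{1/2}.\tag{11}$$
*Moreover,*
$$|\bar r|\le R+Ch\sqrt d,\qquad|\nabla\partial_t\bar w|\le Ch^{-2}\Theta.\tag{12}$$

*Proof.* For $\mathcal T=\nabla^2\bar v$, integration by parts gives $\mathcal T[B]=h^{-1}\mathbb E[\nabla v(x+hZ)BZ]$, and likewise for $\bar u$. This proves the first bound in (10). The second is its adjoint, because $\mathcal T$ is fully symmetric.

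By the singular value decomposition, the left side of (11) equals $\sum_{j,l}\beta_j^2\beta_l'^2\,t_{jl}$. Here $\beta,\beta'$ are the singular values, and $t_{jl}=|\mathcal T[f_j\otimes f_l']|^2$ for orthonormal bases $(f_j),(f_l')$. By (10), all row and column sums of $(t_{jl})$ are at most $L^2/h^2$. Schur's test gives (11).

For gradient fields, $\frac12\nabla(w\cdot w)=\nabla w\,w$. Averaging (4) therefore gives
$$\bar r=r^{(h)}+i\,\mathbb E\big[\nabla w(x+hZ)\big(w(x+hZ)-\bar w(x)\big)\big]+i\big(\nabla V-(\nabla V)^{(h)}\big).$$
The first term is bounded by $R+Lh\sqrt d$, and the other two by $Ch\sqrt d$.

Apply these bounds at scale $\eta=h/\sqrt2$. Together with (4), they give $|\partial_tw^{(\eta)}|\le Ch^{-1}\Theta$. Bessel's inequality gives $|\nabla f^{(\eta)}(x)|^2\le\eta^{-2}\mathbb E|f(x+\eta Z)|^2$. Take $f=\partial_tw^{(\eta)}$, so that $f^{(\eta)}=\partial_t\bar w$, and use $\mathbb E\,\Theta(x+\eta Z)^2\le C\Theta(x)^2$. This proves (12). ∎

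### C.2 The Relative Energy

In C.2–C.4, the letters $u,v$ denote the **mollified** fields. Functions of $x$, and their derivatives in $x$ and $t$, are evaluated at $x=X(Z)$. The process $Y$ remains the flow of the original field. Put $\Gamma=\nabla v$, a symmetric matrix with $|\Gamma|_{op}\le L$.

For a smooth vector field $\xi(x)$ with $\xi,\nabla\xi$ of polynomial growth, integration by parts gives
$$\sigma(\xi):=\langle U,\xi\rangle+\tfrac1{2d}\mathbb E\operatorname{div}\xi=-\tfrac1{2d}\mathbb E\operatorname{Tr}(\nabla\xi\,D),\qquad|\sigma(\xi)|\le\tfrac12\|\nabla\xi\|\,\|D\|.\tag{13}$$
Define
$$\mathcal F(y,t)=\tfrac12\|p\|^2+E-\langle P,v\rangle+\tfrac12\|v\|^2+\tfrac12\|u\|^2+\tfrac1{2d}\mathbb E\operatorname{div}u+\tfrac12\|X-Y_t\|^2+L^2h^2.$$
The divergence term equals $\sigma(u)-\langle U,u\rangle$, and $|\sigma(u)|\le\frac14h^{-6}\|D\|^2+L^2h^2$. Completing squares yields
$$\begin{aligned}\mathcal F\ge{}&\tfrac12\|P-v\|^2+\tfrac12\|U-u\|^2+\tfrac12\|X-Y_t\|^2+\tfrac14h^{-6}\|D\|^2+h^2G\\&+\tfrac12\big(\|p\|^2-\|P\|^2\big)+\tfrac12\big(\tfrac14\|\delta a\|^2-\|U\|^2\big).\end{aligned}\tag{14}$$
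The last two terms are nonnegative, since $P=Qp$ and $U=-\frac12Q_-\delta a$. Consequently
$$\mathcal F\ge h^2,\qquad\|U\|^2+\mathsf n(y)^2\le C(1+\mathcal F),\qquad\|R\|^2\le2\ell+C\mathcal F.\tag{15}$$

### C.3 Transport of the Energy

The next lemma is the main step. It shows that $E$ responds to transport along $v$ as the Fisher information does, up to an error controlled by $\mathcal F$.

**Lemma C.2.** *At every state,*
$$\mathcal R:=\langle\partial_XE,Mv\rangle-h^{-2}\|\partial_aE\|^2+\big\langle U,\Gamma U+\tfrac12\nabla\operatorname{div}v\big\rangle\le C\mathcal F.$$

*Proof.* Let a prime denote the derivative in the polynomial direction $X'=Mv$, $a'=-Q(A\Gamma)$. Then
$$J'=M_+(\Gamma J),\qquad A'=-M(A\Gamma).$$
Since $\langle\partial_XE,Mv\rangle=E'+\langle\partial_aE,Q(A\Gamma)\rangle$, Young's inequality gives
$$\langle\partial_XE,Mv\rangle-h^{-2}\|\partial_aE\|^2\le E'+\tfrac14h^2L^2\|A\|^2\le E'+C\mathcal F.$$
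We treat the three terms of (7) in turn. Let $\mathcal T=\nabla^2v$.

*The divergence term.* By the product rule,
$$\delta(A\Gamma)=\Gamma\,\delta A-\mathcal T[JA]=-2\Gamma U-\nabla\operatorname{div}v-\mathcal T[D].$$
Using $\delta Q=Q_-\delta$ and the symmetry of $Q_-$, we get
$$\big(\tfrac18\|\delta a\|^2\big)'=\tfrac12\langle U,\delta(A\Gamma)\rangle=-\big\langle U,\Gamma U+\tfrac12\nabla\operatorname{div}v\big\rangle-\tfrac12\langle U,\mathcal T[D]\rangle.$$
The first term cancels in $\mathcal R$. By (10), (14) and (15), the second is at most $C(h^2\|U\|)(h^{-3}\|D\|)\le C\mathcal F$.

*The regularizer.* The chain rule and (11) give, for derivatives in $z$,
$$\|\nabla(\Gamma J)\|\le L\|\nabla J\|+\tfrac Lh\|J\|_4^2,\qquad\|\nabla(A\Gamma)\|\le L\|\nabla A\|+\tfrac Lh\|A\|_4\|J\|_4.$$
Hence
$$\|\Gamma J\|_{H^1}+\|A\Gamma\|_{H^1}\le Ch^{-1}G^{1/2},\qquad\|\Gamma J\|_6+\|A\Gamma\|_6\le CG^{1/6}.\tag{16}$$
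By Lemma B.1, the same bounds hold for $J'$ and $A'$. Thus
$$(\|J\|_6^6)'\le6\|J\|_6^5\|J'\|_6\le CG,\qquad h^2(\|\nabla J\|^2)'\le2h^2\|\nabla J\|\,\|\nabla J'\|\le CG,$$
and likewise for $A$. Therefore $h^2G'\le Ch^2G\le C\mathcal F$.

*The penalty.* Put $B_1=(M_+-I)(\Gamma J)$ and $B_2=(M-I)(A\Gamma)$. Then
$$D'=\Gamma D-D\Gamma+B_1A-JB_2.$$
Lemma B.1 and (16) give $\|B_i\|\le Ch^8G^{1/2}$ and $\|B_i\|_6\le CG^{1/6}$. By (9), $\|B_i\|_3\le Ch^4G^{1/3}$, and so
$$\|D'\|\le2L\|D\|+Ch^4G^{1/2}.$$
It follows that
$$h^{-6}\langle D,D'\rangle\le2Lh^{-6}\|D\|^2+C(h^{-3}\|D\|)(hG^{1/2})\le C\mathcal F.\qquad∎$$

### C.4 Stability and Initial Error

Let $b(y,t)$ be the right side of (8).

**Proposition C.3.** *For almost every $t$ and every state $y$,*
$$\partial_t\mathcal F+\langle\nabla_y\mathcal F,b\rangle\le C(\mathcal F+\ell).$$

*Proof.* Denote the left side by $\dot{\mathcal F}$, and put $q=\nabla u\,u+\frac12\nabla\operatorname{div}u$. Differentiating along (8) gives
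$$\begin{aligned}\dot{\mathcal F}={}&\langle\partial_XE,Mv\rangle-h^{-2}\|\partial_aE\|^2+\langle\nabla V,Mv-P\rangle-\langle P,\Gamma(P-v)\rangle+\langle P,q\rangle\\&-\langle P-v,\partial_tv\rangle-\langle U-u,\partial_tu\rangle+\sigma(\partial_tu)+\langle X-Y,P-\dot Y\rangle.\end{aligned}$$
The imaginary and real parts of (4) are
$$\partial_tv=q-\Gamma v-\nabla V+\operatorname{Im}\bar r,\qquad\partial_tu=-\nabla u\,v-\Gamma u-\tfrac12\nabla\operatorname{div}v+\operatorname{Re}\bar r.$$
Let $\zeta=\nabla u\,v-\nabla v\,u$, so that $\operatorname{div}\zeta=v\cdot\nabla\operatorname{div}u-u\cdot\nabla\operatorname{div}v$. Substituting, and using the symmetry of $\nabla u$ and $\Gamma$, we obtain the identity
$$\begin{aligned}\dot{\mathcal F}={}&\mathcal R-\big\langle P-v,\Gamma(P-v)+\operatorname{Im}\bar r\big\rangle-\big\langle U-u,\Gamma(U-u)+\operatorname{Re}\bar r\big\rangle\\&+\sigma(\partial_tu+\zeta)+\langle\nabla V,(M-I)v\rangle+\langle X-Y,P-\dot Y\rangle.\end{aligned}$$
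The first line is at most $C(\mathcal F+\ell)$ by Lemma C.2, (12), (14) and (15).

By (10) and (12), $|\nabla(\partial_tu+\zeta)|\le Ch^{-2}\Theta$. So (13) gives
$$|\sigma(\partial_tu+\zeta)|\le h^{-6}\|D\|^2+Ch^2\|\Theta\|^2\le C(\mathcal F+\ell).$$
By Lemma B.1, the next term is at most $Ch^9(1+\|X\|)(1+\|X\|+\|J\|)\le C\mathcal F$. Finally, $\|P-\dot Y\|\le\|P-v\|+Lh+L\|X-Y\|$, so the last term is at most $C\mathcal F$. ∎

**Lemma C.4.** *With exact Hermite coefficients, the initial state satisfies $\mathcal F\le C(h^2+\mathcal L)$.*

*Proof.* Put $J_*=\nabla F$ and $A_*=J_*^{-1}$. By (3), $F$, $J_*$ and $A_*$ have $H^1$ norm at most $C$. Initially $J=M_+J_*$ and $A=MA_*$. Lemma B.1 and (9) give
$$G\le C,\qquad\|X-F\|\le Ch^9,\qquad\|D\|\le\|J-J_*\|_3\|A\|_6+L\|A-A_*\|\le Ch^{9/2}.$$

For compactly supported $\xi$,
$$\mathbb E[\delta A_*\cdot\xi(F)]=\mathbb E[(\operatorname{div}\xi)(F)]=-2\,\mathbb E[(u_0\cdot\xi)(F)].$$
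As $F$ is a diffeomorphism, $\delta A_*=-2u_0\circ F$. Hence $U=M_-(u_0\circ F)$ and $\frac12\|\delta a\|\le\|u_0\circ F\|$. Similarly $P=M(v_0\circ F)$ and $\|p\|\le\|v_0\circ F\|$. Inserting these facts and (13) into $\mathcal F$ gives
$$\mathcal F\le\tfrac12\|w_0\circ F-\bar w(X,0)\|^2+\langle v_0\circ F,(I-M)v\rangle+\langle u_0\circ F,(I-M_-)u\rangle+Ch^2.$$
The first term is at most $C(\mathcal L+h^2)$. Since $\mathcal L\le1$ implies $\|w_0\circ F\|\le C$, the next two are at most $Ch^9$. ∎

### C.5 Proof of Theorem 4.1

By Grönwall's inequality there is $C_0$ with the following property. If a path satisfies the bound of Lemma C.4 and the differential inequality of Proposition C.3, each with an extra $h^2$ on the right, then along it
$$\mathcal F\le C_0(h^2+\mathcal L)\le2C_0.\tag{17}$$
By (15), choose $C_*\ge1$ so that $\mathcal F\le2C_0$ implies $\mathsf n(y)\le C_*$.

On the convex set $\mathcal K=\{\mathsf n\le2C_*\}$, a number $\mathsf B=d^{Ck}\ge Ch^{-2}$ bounds $\|b\|$, the Lipschitz constant of $b$ in $(y,t)$, and the Lipschitz constants of $\mathcal F$ and $\mathsf n$ in $y$. Indeed, $E$ is a polynomial of degree six in the Hermite coefficients of $(X,A,\delta a)$. It has $d^{O(k)}$ coefficients, each of size $d^{O(k)}$ by hypercontractivity. The remaining terms are controlled by (2) and (10).

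Every function whose Hermite coefficients are estimated has fourth moment at most $d^{Ck}$. After enlarging $\mathsf B$, an estimate from $m$ samples has mean squared error at most $\mathsf B/m$ in the norm $\|\cdot\|$. There are at most $C\mathsf B^4$ estimates. By Chebyshev's inequality, all have error at most $\mathsf B^{-2}$, except with probability $C\mathsf B^{-2}\le h^2$.

On this event, the error in the initial state changes $\mathcal F$ by at most $3/\mathsf B\le h^2$. A step that starts in $\{\mathsf n\le C_*\}$ stays in $\mathcal K$. During that step, the linear interpolant satisfies $\|\dot y-b(y,t)\|\le4\mathsf B^{-2}$, so
$$\tfrac{d}{dt}\mathcal F\le C(\mathcal F+\ell)+h^2.$$
By induction over the steps, (17) holds on $[0,T]$ and the algorithm does not abort. By (14) and $|\bar w-w|\le Ch\sqrt d$, the supremum in the theorem is then at most $C(h^2+\mathcal L)$.

In every run, step 4 ensures that this supremum is at most $C$. This covers both the exceptional event and the case $\mathcal L>1$. Taking $h=\varepsilon/C$ and using Section 4.2 completes the proof. ∎

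### C.6 Proof of Corollary 4.2

For (a), take $w=\nabla\psi/\psi$. Its loss is zero. The continuity equation with a Lipschitz velocity has a unique probability solution, so $Y_t\sim\rho_t$.

Part (b) is a relative energy estimate of the kind in [10], written for wave functions. Let $w$ be admissible and put $\Phi=\nabla\psi-w\psi$. Equations (1) and (4) give
$$\partial_t\Phi=\big(\tfrac i2\Delta-iV\big)\Phi+i\nabla w\,\Phi-r\psi.$$
Thus $e(t)=\frac1d\int|\Phi|^2$ satisfies $\dot e\le Ce+\frac1d\int R^2\rho_t$, and $e(0)\le\mathcal L_\nu(w)$.

We use the superposition principle [20, Theorem 2.5]. It states that a narrowly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it in space and time, is the family of marginals of a solution of the martingale problem. The density $\rho_t$ solves the equation with diffusion $\nu I$ and drift $(\operatorname{Im}+\nu\operatorname{Re})(\nabla\psi/\psi)$. This drift is square integrable against $\rho_t$. Hence there is a process $\widehat Y^\nu$ with this drift and marginals $\rho_t$.

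Drive $Y^\nu$ with the same initial point and noise, and put $m_\nu=\frac1d\mathbb E|\widehat Y^\nu_t-Y^\nu_t|^2$. Then
$$\dot m_\nu\le C(m_\nu+e),\qquad\tfrac1d\textstyle\int R^2\rho_t\le\tfrac2d\,\mathbb E\,R(Y_t^\nu,t)^2+2L^2m_\nu.$$
By Grönwall's inequality, $e$, $m_\nu$ and $\frac1d\iint R^2\rho_t$ are at most $C\mathcal L_\nu(w)$. The first inequality also holds with $\nu=0$, so $m_0\le C\mathcal L_\nu(w)$. Since $R$ is Lipschitz, $\mathcal L_0(w)\le C\mathcal L_\nu(w)$. Theorem 4.1 and the triangle inequality give (b). ∎

## Appendix D. The Lower Bound

Constants in this appendix are absolute. We first build hard instances in a large even dimension $n$ with horizon one, and then rescale them.

### D.1 Random Instances

Let $\phi$ be the real centered Gaussian field on $\mathbb R^n$ with covariance $e^{-|x-y|^2/2}$, and let $K\sim\gamma_n=\mathcal N(0,I_n)$. The rule $\mathcal I(\xi\mapsto e^{i\xi\cdot x})=\phi(x)$ extends to a complex-linear isometry on $L^2(\gamma_n;\mathbb C)$. It satisfies $\mathbb E[\mathcal I(e)^2]=\mathbb E[e(K)e(-K)]$.

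Put $\alpha=n^{-2}$ and $\beta=(1+1/n)\alpha$. For $0\le t\le1$, define
$$g_t=e^{it\Delta/2}e^{-\alpha|x|^2/2},\qquad f_t=g_t^{-1}\,e^{it\Delta/2}\big(e^{-\beta|x|^2/2}\phi\big).$$
The free evolution of a Gaussian packet gives $f_t(x)=\mathcal I(e_{x,t})$, where
$$e_{x,t}(\xi)=g_t(x)^{-1}(1+i\beta t)^{-n/2}\exp\frac{-\beta|x|^2/2+i\xi\cdot x-it|\xi|^2/2}{1+i\beta t}.$$
With $\Sigma=1+\beta^2t^2+2\beta t^2$, Gaussian integration gives, for large $n$,
$$\mathbb E|f_t(x)|^2=\Big(\frac{1+\alpha^2t^2}\Sigma\Big)^{n/2}\exp\Big(\frac{\alpha|x|^2}{1+\alpha^2t^2}-\frac{\beta|x|^2}\Sigma\Big)\le e^{-|x|^2/(2n^3)}.\tag{18}$$

A derivative of order at most four in $(x,t)$ multiplies $e_{x,t}(\xi)$ by a factor of size at most $C(n+|x|^2+|\xi|^2)^4$. After normalization, $|e_{x,t}|^2\gamma_n$ is Gaussian, with covariance at most $I$ and mean of norm at most $|x|$. Hence these derivatives of $f$ have variance at most $n^Ce^{-|x|^2/(4n^3)}$.

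For each derivative of order at most three, the canonical metric on $\mathbb R^n\times[0,1]$ therefore has diameter at most $n^C$ and $\eta$-covering numbers at most $(2+n/\eta)^{Cn}$. Let $\Lambda$ be the supremum of the Euclidean norm of the collection of all these derivatives, including $f$ itself. Dudley's entropy bound and Gaussian concentration give a fixed power $H=n^{C}\ge n$ such that
$$\mathbb P(\Lambda>H)\le e^{-n},\qquad\mathbb E\Lambda^4\le H^4.\tag{19}$$

Call $\phi$ *good* if $\Lambda\le H$. This event is invariant under $\phi\mapsto-\phi$. Set $\theta=H^{-14}$. Our instances are the exact free solutions
$$\psi_t=g_t(1+i\theta f_t),$$
and $\rho_t$ denotes the normalized density.

### D.2 A Test Function

Let $\varphi=-\operatorname{Im}f_1$, and let $\mu$ be the probability measure proportional to $|g_1|^2$. On good instances, $\varphi$ is bounded by $H$ and is $H$-Lipschitz. Since $f_0$ is real and mass is conserved,
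$$\rho_1=\frac{1+2\theta\varphi+\theta^2|f_1|^2}{1+O(\theta^2H^2)}\,\mu.$$

Unitarity gives $\mathbb E\int|f_1|^2d\mu=(\alpha/\beta)^{n/2}\ge e^{-1/2}$. With $\kappa=i/(1+i\beta)$, we have
$$e_{x,1}(\xi)=e_{x,1}(0)\exp\big(\kappa\,\xi\cdot x-\kappa|\xi|^2/2\big),\qquad|e_{x,1}(0)|\le1.$$
It follows that $|\mathbb Ef_1(x)^2|\le|1+2\kappa|^{-n/2}\to0$. Since $\varphi^2=\frac12(|f_1|^2-\operatorname{Re}f_1^2)$, we get $\mathbb E\int\varphi^2d\mu\ge0.3$ for large $n$.

By symmetry, $\mathbb E[\mathbf 1_{\rm good}\int\varphi\,d\mu]=0$. Using (19), we conclude that
$$\mathbb E\Big[\mathbf 1_{\rm good}\int\varphi\,d\rho_1\Big]\ge2\theta\big(0.3-H^2e^{-n/2}\big)-C\theta^2H^3\ge\frac\theta2.\tag{20}$$

### D.3 Queries Do Not Predict the Test Function

**Lemma D.1.** *If an algorithm adaptively reads $\phi$ and $\nabla\phi$ at $N$ points and outputs $\widehat X$, then*
$$|\mathbb E\varphi(\widehat X)|\le N\sqrt{2(n+1)}\,e^{-n/8}.$$

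*Proof.* Fix points $y_1,\dots,y_N$. Let $\mathcal V$ be the complex span of the functions $e^{i\xi\cdot y_j}$ and $\xi_le^{i\xi\cdot y_j}$. We claim that, for every $x$,
$$\|\operatorname{proj}_{\mathcal V}e_{x,1}\|^2_{L^2(\gamma_n)}\le2Ne^{-n/4}.\tag{21}$$

The Segal–Bargmann transform $e\mapsto e^{-z\cdot z/2}\,\mathbb E[e(K)e^{z\cdot K}]$ is unitary onto Fock space, where the monomials $z^{\mathbf m}/\sqrt{\mathbf m!}$ are orthonormal [21]. It sends each element of $\mathcal V$ to a sum of $N$ terms, each an affine function times the exponential of a linear function. It sends $e_{x,1}$ to a multiple of $\exp(-\omega\,z\cdot z/2+\tau\cdot z)$ for some $\tau\in\mathbb C^n$, where
$$\omega=\frac\kappa{1+\kappa},\qquad|\omega|^2=\frac1{1+(1+\beta)^2}.$$

The unitary displacements $\Psi(z)\mapsto e^{\bar\eta\cdot z-|\eta|^2/2}\Psi(z-\eta)$ preserve the form of these sums. Since $|\omega|<1$, we can solve $\tau+\omega\eta+\bar\eta=0$ for $\eta$. So we may assume $\tau=0$.

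Split $z=(z',z'')$ into halves and make the unitary change of variables $z_\pm=(z'\pm iz'')/\sqrt2$. The target becomes a multiple of $\exp(-\omega\,z_+\cdot z_-)$. After normalization, its largest squared Schmidt coefficient across $z_+,z_-$ is
$$(1-|\omega|^2)^{n/2}\le e^{-n/4}.$$
Every element of the image of $\mathcal V$ has Schmidt rank at most $2N$. A unit vector of that rank has squared overlap at most $2Ne^{-n/4}$ with the normalized target. Together with (18), this proves (21).

Now fix the algorithm's internal randomness, and apply Gram–Schmidt to the functionals in the order in which they are read. This gives orthonormal functions $e_j$ and at most $N(n+1)$ observations $G_j=\mathcal I(e_j)$. Each $G_j$ is standard normal given the earlier ones. By Gaussian conditioning,
$$\mathbb E[f_1(x)\mid\text{transcript}]=\sum_j(e_{x,1},e_j)_{L^2(\gamma_n)}\,G_j.$$
The output $\widehat X$ is determined by the transcript, and (21) is uniform in $x$ and the $y_j$. The lemma follows from the Cauchy–Schwarz inequality. ∎

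Suppose that an algorithm makes $N\le e^{n/10}$ queries, and that its $W_2$ error, averaged over good instances, is at most $\theta/(4H)$. On bad instances, cut it off after $N$ queries.

The value and gradient of $\psi_0$ at a point are determined by those of $\phi$. On good instances $1\le|\psi_0/g_0|^2\le2$. So a sample from $\rho_0$ can be simulated by $n$ rounds of rejection sampling, up to total variation $2^{-n}$. The simulated algorithm reads at most $nN$ points.

By (19), (20) and the Lipschitz bound on $\varphi$, its output satisfies
$$\mathbb E\varphi(\widehat X)\ge\frac\theta2-\frac\theta4-2HN2^{-n}-He^{-n/2}\ge\frac\theta5.$$
Since $\theta$ is an inverse polynomial in $n$, this contradicts Lemma D.1 for large $n$. Thus more than $e^{n/10}$ queries are needed.

### D.4 Proof of Theorem 4.3

Replace $\psi_t(x)$ by $\psi_{t/(2\alpha)}(x/\sqrt{2\alpha})$. This is a free solution with horizon $T=2\alpha$ and initial envelope $e^{-|x|^2/4}$. On good instances, with matrix errors measured in operator norm,
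$$\nabla w=-\frac{I}{2+it}+O(n^2\theta H),\qquad|w(0,t)|\le Cn\theta H,\qquad|u_0(x)+x/2|\le n\theta^2H^2.\tag{22}$$
The derivatives of $w$ have polynomial growth, because $\Lambda\le H$.

Put $\varepsilon_n=\theta/(4Hn^{3/2})$, and let $n$ be the largest even integer with $\varepsilon_n\ge\varepsilon$. For small $\varepsilon$, we have $\varepsilon\ge\varepsilon_n/2$ and $n\le1/\varepsilon\le d$. Also, $n$ is at least a fixed positive power of $1/\varepsilon$.

In dimension $d$, take the product of $\lfloor d/n\rfloor$ independent good instances. In each remaining coordinate, use the free evolution of $e^{-x^2/4}$. Items 1 and 2 follow from (22), since $\theta=H^{-14}$ and $H\ge n$.

Suppose that an algorithm always returns an $\varepsilon$-sample. The squared $W_2$ errors of the blocks sum to at most $\varepsilon^2d$, so some block has mean squared error at most $2n\varepsilon^2$. In the original units, its average error is at most $n^{3/2}\varepsilon\le\theta/(4H)$. Simulating the other blocks internally gives an algorithm for that block with the same number of queries. By D.3, this number exceeds $e^{n/10}\ge\exp(\varepsilon^{-c})$. ∎

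## Appendix E. The Interacting Example

Choose $K$ so that $\chi$ vanishes outside $(-K,K)^2$ in its spatial variables. Let $\mathcal A$ consist of the families of smooth functions $f$, indexed by $d$ and $t\le T$, such that $\partial_jf=0$ where $|x_j|\ge K$ and
$$N_m(f)=\max_{j_1}\sum_{j_2,\dots,j_m}\sup_x|\partial_{j_1}\cdots\partial_{j_m}f|$$
is bounded uniformly in $d,t$ for each $m\ge1$.

The phase $S$ of Section 5 and its time derivatives lie in $\mathcal A$. By Leibniz's rule, $\mathcal A$ is closed under the operations $\Delta f$, $x\cdot\nabla f$ and $\nabla f\cdot\nabla g$.

Transport $\gamma$ by $v=\nabla S$. The result is $\rho_t=e^{f}\gamma$, where
$$\partial_tf+\nabla S\cdot\nabla f=x\cdot\nabla S-\Delta S,\qquad f|_{t=0}=0.$$
Differentiating $m$ times and integrating along characteristics gives
$$N_m(f_t)\le C_m\int_0^t\Big(1+\sum_{l\le m}N_l(f_s)\Big)ds.$$
The region $|x_j|\ge K$ is invariant under the flow, and the equation does not involve $x_j$ there. So $f\in\mathcal A$ by Grönwall's inequality, and then $\partial_tf\in\mathcal A$.

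With $u=\frac12(\nabla f-x)$, the function $\sqrt\rho\,e^{iS}$ solves (1) for
$$V=-\partial_tS-\tfrac12|v|^2+\tfrac12|u|^2+\tfrac12\operatorname{div}u.$$
Both $V-|x|^2/8$ and $\partial_tV$ lie in $\mathcal A$. Every $g\in\mathcal A$ satisfies $|\nabla g|\le N_1(g)\sqrt d$ and $|\nabla^2g|_{op}\le N_2(g)$. Hence (2) holds, (3) holds with $F=\mathrm{id}$, and $u+iv$ is admissible, all with $L$ independent of $d$. ∎
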